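# Sharp Edge-by-Edge Thresholds for Learning Gaussian Polytrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which edges of a Gaussian linear polytree on $p$ nodes can be learned when the sample size $n$ is too small to learn all of them. Each edge $e$ is assigned an explicit capacity $\kappa(e)$, computed from the correlations between its head and the parents of its head. Up to $o(p)$ exceptions, $e$ becomes learnable at $n=(1+o(1))\log p/\kappa(e)$. The upper bound is attained by an algorithm that does not know the correlations, and that runs in polynomial time if the in-degree is bounded or $n=O(\log p)$. The lower bound holds for each model separately, even if the estimator is given the whole model up to the labeling of the nodes. We also find the thresholds of the Chow–Liu algorithm. They are optimal for edges into nodes with one parent, but not at colliders, where the loss can be an arbitrarily large factor. The results assume that the noise variances are bounded below and that $n$ and the degrees grow slowly, for instance polylogarithmically, with $p$. No minimum edge strength is needed.

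## 1 Introduction

A polytree is a directed acyclic graph (DAG) whose skeleton is a tree. Rebane and Pearl (1987) proposed to learn it by computing the maximum-weight spanning tree of Chow and Liu (1968) and then orienting the edges. For Gaussian linear structural equation models (SEM), Lou, Hu and Li (2021) proved that this method recovers the skeleton from order $\log p/\rho_{\min}^2$ samples, where $\rho_{\min}$ is the weakest edge correlation. It recovers the equivalence class, represented by the CPDAG, from order $\log p/\rho_{\min}^4$ samples. They also gave lower bounds of the same orders. Optimal orders under strong faithfulness were obtained by Wang et al. (2024); see also Gao, Wang and Aragam (2025).

These results concern exact recovery in the worst case, up to constant factors. The experiments of Lou, Hu and Li measure something else, namely how the false discovery rate and the Jaccard index improve with $n$ before recovery is exact. This suggests a question that appears not to have been studied. *In a given polytree, at what sample size does each edge become learnable, and does Chow–Liu find the edge at that point?*

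This paper answers both parts. The Chow–Liu algorithm finds an edge $e$ of correlation $\rho_e$ at $n\approx\log p/\mu(e)$, where $\mu(e)=-\frac12\log(1-\rho_e^2)$. The optimal threshold is $\log p/\kappa(e)$ for a capacity $\kappa(e)\ge\mu(e)$. For example, suppose that a standardized node has $d$ equally strong parents and noise variance $\omega$. The two thresholds for its incoming edges are then
$$
n_{\rm opt}=\frac{2d\log p}{\log(1/\omega)},\qquad n_{\rm CL}=\frac{2\log p}{-\log\big(1-(1-\omega)/d\big)} .
$$
With $d=10$ and $\omega=0.1$, they are $8.7\log p$ and $21.2\log p$. The reason for the gain is that true parents are independent, so the variances they explain add up. Variables that are correlated with the child by chance tend to be correlated with each other, and together they explain less.

A related line of research concerns sharp thresholds for planted structures. Jin, Kim and Rao (2011) treated support recovery in a single regression with independent design as a multiple-access channel. Their constant is the smallest of our capacities at a node. All-or-nothing transitions are known for sparse regression (Reeves, Xu and Zadik, 2019) and for sparse graphs hidden among independent edge weights (Hou and Liu, 2026). Moharrami, Moore and Xu (2025) computed the overlap between a planted tree and the minimum spanning tree, again with independent weights.

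Layer-by-layer recovery was established by Lee et al. (2025) for planted dense subgraphs. Closest to our work, Wang and Hu (2026) showed that matching several views of independent objects is governed by shared information, with a separate all-or-nothing threshold for each pair of views. Our capacities come from a decomposition of the same kind as in these two papers and in the info-clustering of Chan et al. (2016).

A polytree does not split into independent objects with known roles. Every column of the data is both a response and a candidate predictor, the columns are dependent, and the coefficients and directions are unknown. Our upper bound handles this through an inequality showing that no regression, whether on parents, children or co-parents, can cross an edge of low capacity. Our lower bound counts relabelings, and shows that the parents an estimator misses behave like additional noise.

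Section 2 defines the capacities and the algorithm. Section 3 proves the upper and lower bounds and derives a consequence for the CPDAG. Section 4 analyzes Chow–Liu and gives the limiting learning curves. Section 5 discusses what remains open.

## 2 Linear Polytree Models and Edge Capacities

### 2.1 Linear Polytree Models

Let $T=(V,E)$ be a polytree on $V=\{1,\dots,p\}$. Write $\mathcal T$ for its skeleton, $\Delta$ for the maximum degree of $\mathcal T$, and $d_j=|Pa(j)|$. Directions are ignored when edge sets are compared. The standardized Gaussian linear SEM is
$$
X_j=\sum_{i\in Pa(j)}\rho_{ij}X_i+\epsilon_j,\qquad \epsilon_j\sim\mathcal N(0,\omega_j),\qquad \omega_j=1-\sum_{i\in Pa(j)}\rho_{ij}^2,
$$
with independent noise variables and nonzero coefficients. Let $\Sigma=(\rho_{uv})$ be the correlation matrix. By Wright's formula (Lou, Hu and Li, 2021, Lemma 3.1), $\rho_{uv}$ is the product of the edge correlations on the path from $u$ to $v$ if this path has no collider, and is zero otherwise.

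The data are $n$ independent observations, and $\mathbf x_j\in\mathbb R^n$ is the column of node $j$. For disjoint sets $A,B$ not containing $j$, put
$$
I(j;A\mid B)=\frac12\log\frac{\operatorname{Var}(X_j\mid X_B)}{\operatorname{Var}(X_j\mid X_{A\cup B})} .
$$
This is the conditional mutual information. Its sample version $\hat I(j;A\mid B)$ replaces the variances by residual sums of squares. Regressions have no intercept, and the sample correlations $\hat\rho_{uv}$ are uncentered.

We let $p\to\infty$ under the following standing assumption.

**Assumption 1.** For a fixed $\delta\in(0,1)$, we have $\omega_j\ge\delta$ for all $j$ and $n\ge\delta\log p$. Moreover, $\log(n\Delta)=o\big((\log p)^{1/5}\big)$.

Throughout,
$$
\gamma=\frac{\log p}{n},\qquad M=n\Delta,\qquad \ell=\log M .
$$
Constants $c,C>0$ depend only on the fixed parameters and may change between occurrences. All inequalities are meant for large $p$, and "w.h.p." means with probability tending to one.

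### 2.2 Edge Capacities

The parents of a node are independent. So for $S\subseteq Pa(j)$,
$$
f_j(S):=I(X_j;X_S)=-\frac12\log\Big(1-\sum_{i\in S}\rho_{ij}^2\Big)\le\frac12\log\frac1\delta .
$$
For a parent $i\notin S$, the increment
$$
f_j(S\cup\{i\})-f_j(S)=\frac12\log\Big(1+\frac{\rho_{ij}^2}{1-\sum_{l\in S\cup\{i\}}\rho_{lj}^2}\Big) \tag{2.1}
$$
is positive and strictly increasing in $S$.

**Definition 1.** List the parents of $j$ as $i_1,\dots,i_{d_j}$ in decreasing order of $|\rho_{ij}|$. Let $\bar f_j$ be the least concave majorant of $k\mapsto f_j(\{i_1,\dots,i_k\})$, $0\le k\le d_j$. The *capacity* of the edge $i_k\to j$ is
$$
\kappa(i_k\to j)=\bar f_j(k)-\bar f_j(k-1).
$$
For $t>0$, let $E(t)=\{e\in E:\kappa(e)\ge t\}$ and $S_j(t)=\{i:\kappa(i\to j)\ge t\}$. The connected components of $(V,E(t))$ are called *$t$-clusters*.

**Proposition 2.1.** *For $S=S_j(t)$,*
$$
f_j(S)-f_j(S\setminus A)\ge t|A|\quad\text{for } A\subseteq S, \tag{2.2}
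$$
$$
f_j(S\cup A)-f_j(S)\le t|A|\quad\text{for } A\subseteq Pa(j). \tag{2.3}
$$
*Every edge $e$ into $j$ satisfies*
$$
\mu(e)\le\kappa(e)\le\tfrac12\log(1+\rho_e^2/\omega_j). \tag{2.4}
$$
*The first inequality in (2.4) is an equality if $d_j=1$, and it is strict for all but at most one edge into $j$. If all parents of $j$ are equally strong, then $\kappa(e)=\log(1/\omega_j)/(2d_j)$.*

*Proof.* Among sets of $k$ parents, the strongest $k$ maximize $f_j$. The number $|S_j(t)|$ maximizes $\bar f_j(k)-tk$. It is an endpoint or a point where the slope changes, so the majorant touches the original function there. Hence $S_j(t)$ maximizes $f_j(S)-t|S|$, which gives (2.2) and (2.3).

Let $e$ be $i\to j$, and take $A=\{i\}$. By (2.1), the upper bound in (2.4) follows from (2.2) with $t=\kappa(e)$, and the lower bound follows from (2.3) with $t\downarrow\kappa(e)$.

Suppose that $i\ne i_1$ and $\kappa(e)=\mu(e)$. Then (2.3) holds with $t=\mu(e)$ for the set $S$ of parents whose capacity exceeds $\mu(e)$. If $S\neq\emptyset$, this contradicts (2.1) for $A=\{i\}$. If $S=\emptyset$, it contradicts $f_j(\{i_1,i\})>2\mu(e)$.

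Finally, for equally strong parents the function in Definition 1 is convex, so its majorant is the chord. This includes the case $d_j=1$. ∎

### 2.3 Polytree Learning with Certified Stars

The *star* $(j,S)$ is the set of pairs $\{i,j\}$ with $i\in S$. Fix $\varepsilon\in(0,1)$. We call the star *certified* if
$$
\hat I(j;A\mid S\setminus A)\ge(1+\varepsilon)\gamma|A|\qquad\text{for every nonempty }A\subseteq S .
$$

Give each pair the weight $w_{uv}=\max\{0,\log(n|\hat\rho_{uv}|)\}\in[0,\log n]$. For a set $H$ of pairs, let $W(H)$ be the largest total weight of a forest contained in $H$. This is a weighted matroid rank function, so it is monotone and submodular.

> **Algorithm 1.**
> **Input:** the data, $\varepsilon$, and $s=\lfloor\log(1/\delta)/(2\gamma)\rfloor$. If a smaller bound on the in-degrees is known, use it as $s$.
> **Output:** an estimated edge set $\widehat E$.
> 1. Set $H=\emptyset$.
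> 2. Go once, in any order, through all stars $(j,S)$ with $1\le|S|\le s$. Add the star to $H$ if it is certified and adding it raises $W(H)$ by at least $|S|/\log n$.
> 3. Return a maximum-weight forest $\widehat E$ in $H$.

The running time is $2^sp^{s+O(1)}$. It is polynomial if the in-degree is bounded, and also if $n=O(\log p)$.

## 3 Main Results

### 3.1 Preliminaries

For $U\subseteq V$, let $\Gamma(U)=-\frac12\log\det\Sigma_{UU}$. For disjoint sets, $I(X_U;X_{U'})=\Gamma(U\cup U')-\Gamma(U)-\Gamma(U')$, so $\Gamma$ is superadditive.

If $U$ is connected in $\mathcal T$, Wright's formula shows that $\Sigma_{UU}$ is the correlation matrix of the polytree SEM induced on $U$. Its determinant is the product of the noise variances of that SEM. Hence
$$
\Gamma(U)=\sum_{j\in U}f_j(Pa(j)\cap U)\qquad\text{for connected }U. \tag{3.1}
$$

The first lemma extends correlation decay to arbitrary conditioning sets.

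**Lemma 3.1.** *If $u,v$ are at distance $D$ in $\mathcal T$, then $|\rho_{uv\mid B}|\le(1-\delta)^{D/4}$ for every $B\subseteq V\setminus\{u,v\}$.*

*Proof.* Deleting an edge $i\to j$ splits $V$ into two parts. By (3.1), their mutual information is
$$
f_j(Pa(j))-f_j(Pa(j)\setminus\{i\})\le\tfrac12\log(1/\delta).
$$
Any two nodes are separated by some edge. So, by the chain rule, every squared partial correlation is at most $1-\delta$.

Let $u=v_0,v_1,\dots,v_k=v$ be the endpoints and the non-colliders of the path. Colliders are never adjacent, so $k\ge D/2$. Conditioning on an interior $v_a$ blocks the path, whatever else is conditioned on. Thus $\rho_{uv\mid B}=0$ if $B$ contains some $v_a$, and otherwise $\rho_{uv\mid B}=\prod_a\rho_{v_{a-1}v_a\mid B}$. ∎

Put $r=\lceil-40\ell/\log(1-\delta)\rceil$. Two nodes are *near* if their distance is at most $r$, and *far* otherwise. The number of nodes near a given node, itself included, is at most
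$$
N:=\Delta^{r+1}=e^{O(\ell^2)}=p^{o(1)}.
$$
For far nodes, Lemma 3.1 gives
$$
|\rho_{uv\mid B}|\le M^{-10}\quad\text{for all }B. \tag{3.2}
$$

The next lemma is the key population inequality. It extends (2.3) from parents to arbitrary sets of nodes.

**Lemma 3.2.** *If $K$ is a $t$-cluster and $A\cap K=\emptyset$, then $I(X_K;X_A)\le t|A|$.*

*Proof.* Each component of $\mathcal T-K$ is attached to $K$ by exactly one edge. We build a set $G$ as follows.

- Suppose the edge is $u\to k$ with $k\in K$. Put $u$ in $G$ if the component meets $A$.
- Suppose the edge is $k\to v$ with $k\in K$. The component consists of one branch for each other parent of $v$, and a remainder made of $v$ and the branches of its children. If the remainder meets $A$, put $v$ in $G$, together with the set $P_v$ of those other parents whose branches meet $A$.

The regions involved are disjoint, so $|G|\le|A|$. Every path from $A\setminus G$ to $K$ is blocked by $G$. Indeed, it either passes through a node of $G$ as a non-collider, or passes through a collider $v\notin G$ that has no descendant in $G$. Therefore
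$$
I(X_K;X_A)\le I(X_K;X_G)=\Gamma(K\cup G)-\Gamma(K)-\Gamma(G).
$$

For $k\in K$ we have $Pa(k)\cap K=S_k(t)$; put $U_k=Pa(k)\cap G$. For each $v$ selected by the second rule, let $k_v$ be its parent in $K$. Superadditivity and (3.1) give $\Gamma(G)\ge\sum_vf_v(P_v)$. Applying (3.1) to the connected sets $K$ and $K\cup G$, we obtain
$$
I(X_K;X_G)\le\sum_{k\in K}\big[f_k(S_k(t)\cup U_k)-f_k(S_k(t))\big]+\sum_v\big[f_v(P_v\cup\{k_v\})-f_v(P_v)\big].
$$
By (2.3), the term for $k$ is at most $t|U_k|$. Since $k_v\notin S_v(t)$, (2.1) and (2.3) bound the term for $v$ by
$$
f_v(S_v(t)\cup P_v\cup\{k_v\})-f_v(S_v(t))\le t(|P_v|+1).
$$
The total is at most $t|G|$. ∎

**Lemma 3.3.** *Fix $\eta\in(0,1)$. Let $a=|A|\ge1$ and $b=|B|$ satisfy $(a+b)\gamma\le1/\delta$, and abbreviate $I=I(j;A\mid B)$ and $\hat I=\hat I(j;A\mid B)$.*

1. *With probability at least $1-p^{-ca}$, both $\hat I\le(1+\eta)I+\eta\gamma a$ and $I\le(1+\eta)\hat I+\eta\gamma a$.*
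2. *If all nodes of $A$ are far from $j$, then $\mathbb P(\hat I\ge(1+\eta)\gamma a)\le p^{-(1+\eta/2)a}$.*
3. *For each pair $u,v$, we have $\mathbb P(|\hat\rho_{uv}-\rho_{uv}|>\eta\sqrt\gamma)\le p^{-c}$.*

*Proof.* Put $\theta=(e^{2I}-1)^{1/2}$ and $\hat\theta=(e^{2\hat I}-1)^{1/2}$. The population residual of $X_j$ on $X_B$ is a multiple of $\theta Z+\xi$, with $Z$ and $\xi$ standard normal. Here $Z$ is a linear function of $X_{A\cup B}$ that is independent of $X_B$, and $\xi$ is independent of $X_{A\cup B}$.

Let $\Pi_B$ and $\Pi$ be the projections onto the spans of the columns in $B$ and in $A\cup B$. The norms
$$
U_1=\|\mathbf z-\Pi_B\mathbf z\|,\qquad U_2=\|(\Pi-\Pi_B)\boldsymbol\xi\|,\qquad U_3=\|\boldsymbol\xi-\Pi\boldsymbol\xi\|
$$
are independent chi variables with $n-b$, $a$ and $n-a-b$ degrees of freedom. The triangle inequality gives $|\hat\theta U_3-\theta U_1|\le U_2$. Note that $a+b=o(n)$ and $n\ge\delta a\log p$.

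Fix a small $\zeta>0$. By Gaussian concentration, with probability at least $1-p^{-ca}$ we have $U_1,U_3\in(1\pm\zeta)\sqrt n$ and $U_2\le\zeta\sqrt{n\gamma a}$. For $\zeta$ small enough, this gives $\hat\theta^2\le(1+\eta)\theta^2+\eta\gamma a$, and the same with $\theta$ and $\hat\theta$ exchanged. Part 1 follows from $\log(1+(1+\eta)x+y)\le(1+\eta)\log(1+x)+y$.

In part 2, the chain rule and (3.2) give $I\le aM^{-20}$, so $n\theta^2\to0$. The event $\hat I\ge y$ implies
$$
(1+\zeta)U_2^2+(1+1/\zeta)\theta^2U_1^2-(e^{2y}-1)U_3^2\ge0 .
$$
Chernoff's bound with parameter $(1-\zeta)/2$ shows that its probability is at most
$$
2\zeta^{-a}\big(1+(1-\zeta)(e^{2y}-1)\big)^{-(n-a-b)/2}\le2\zeta^{-a}e^{-(1-\zeta)(n-a-b)y}.
$$
Take $y=(1+\eta)\gamma a$ and $\zeta=\eta/8$.

Part 3 is Bernstein's inequality applied to the three sample second moments. ∎

The last tool is a quantitative form of the usual exchange argument for spanning trees; compare Bresler and Karzand (2020). A pair *spans* an edge $e\in E$ if $e$ lies on the path of $\mathcal T$ between its two nodes.

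**Lemma 3.4.** *Let $F$ be a forest on $V$, let $g>0$, and let $E'\subseteq E$ satisfy $w_e\ge g$ for $e\in E'$. Suppose that all but $b$ of the pairs $f\in F\setminus E$ satisfy $w_f\le w_e-g$ for every $e\in E'$ that they span. Then*
$$
g|E'\setminus F|\le W(F\cup E')-W(F)+b(g+\log n).
$$

*Proof.* Insert the edges of $E'\setminus F$ one at a time. If $e$ closes a cycle, the cycle contains another pair that spans $e$. This pair is not in $E$, so it belongs to the original $F\setminus E$; delete it. Each step gains weight at least $g$, except for at most $b$ steps that lose at most $\log n$ each. ∎

Call a pair *accurate* if $|\hat\rho_{uv}-\rho_{uv}|\le\delta^{3/2}\sqrt\gamma/10$. By Lemma 3.3 and Markov's inequality, w.h.p. at most $p^{1-c}$ near pairs are inaccurate.

For $e\in E(\gamma)$, (2.4) gives $\rho_e^2\ge2\delta\gamma$. Any other pair $f$ spanning $e$ has $|\rho_f|\le(1-\delta/2)|\rho_e|$ by Wright's formula. If both pairs are accurate, then $|\hat\rho_f|\le(1-0.4\delta)|\rho_e|$ and $|\hat\rho_e|\ge(1-0.1\delta)|\rho_e|$. Since $n|\hat\rho_e|\to\infty$, it follows that
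$$
0\le w_f\le w_e-\delta/4 . \tag{3.3}
$$

### 3.2 Skeleton Recovery

**Theorem 3.5.** *Under Assumption 1, the output of Algorithm 1 satisfies w.h.p.*
$$
\big|E\big((1+2\varepsilon)\gamma\big)\setminus\widehat E\big|=o(p)\qquad\text{and}\qquad|\widehat E|\le|E(\gamma)|+o(p).
$$

*Proof.* Call a pair *stray* if its nodes are far or lie in different $\gamma$-clusters. We first show that $H$ has few stray pairs.

Consider a star $(j,S)$ with $|S|=k$. Let $A_1\subseteq S$ consist of the nodes far from $j$, and let $A_2\subseteq S$ consist of the nodes outside the $\gamma$-cluster $K$ of $j$. Write $a_1,a_2$ for their sizes. By the chain rule and Lemma 3.2,
$$
I(j;A_2\mid S\setminus A_2)\le I(X_K;X_{A_2})\le\gamma a_2 .
$$
Apply part 2 of Lemma 3.3 to $A_1$ with $\eta=\varepsilon$, and part 1 to $A_2$ with $\eta=\varepsilon/3$. The star is certified with probability at most
$$
\min\{p^{-(1+\varepsilon/2)a_1},\,p^{-ca_2}\}\le p^{-a_1-c_1(a_1+a_2)}
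$$
for some constant $c_1>0$. The inequality follows by taking a geometric mean with weights $1-\varepsilon/8$ and $\varepsilon/8$.

For given $j,k,a_1,a_2$, there are at most $N^kp^{a_1}$ stars. Put $\beta=2\log N/(c_1\log p)$, and call a star *bad* if $a_1+a_2\ge\beta k$. For a bad star, $N^k\le p^{c_1(a_1+a_2)/2}$ and $a_1+a_2\ge1$. So the expected total size of the certified bad stars is at most $p(s+1)^4p^{-c_1/2}$, and w.h.p. their total size is at most $p^{1-c}$.

Since $W\le p\log n$, the stars added in step 2 have total size at most $p\log^2n$. Hence w.h.p. the number of stray pairs in $H$ is at most
$$
\beta p\log^2n+p^{1-c}=O(p\ell^4/\log p). \tag{3.4}
$$
A forest has at most $|E(\gamma)|$ pairs inside $\gamma$-clusters. This proves the second assertion.

For the first assertion, put $S_j=S_j((1+2\varepsilon)\gamma)$. Taking $A=S_j$ in (2.2) shows that $|S_j|\le s$. By (2.2) and Lemma 3.3 with $\eta=\varepsilon/3$, the star $(j,S_j)$ fails to be certified with probability at most $\sum_{a\ge1}\Delta^ap^{-ca}$. Let $E'$ consist of the accurate edges in those stars $(j,S_j)$ that are certified. Then w.h.p. $E'$ contains all but $p^{1-c}$ edges of $E((1+2\varepsilon)\gamma)$.

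Each of these stars was either added, or would have raised $W$ by less than $|S_j|/\log n$ when it was examined. By submodularity, the final $H$ satisfies
$$
W(\widehat E\cup E')\le W(H\cup E')\le W(H)+\frac p{\log n}=W(\widehat E)+\frac p{\log n}.
$$
Apply Lemma 3.4 with $F=\widehat E$ and $g=\delta/4$. By (3.3), every exceptional pair is inaccurate, so it is either stray or an inaccurate near pair. Using (3.4), we get
$$
|E'\setminus\widehat E|=O\Big(\frac p{\log n}+\frac{p\ell^5}{\log p}\Big)=o(p). \qquad ∎
$$

*Remark 1.* The two assertions together bound the number of false edges by $o(p)$ plus the number of edges with $\gamma\le\kappa(e)<(1+2\varepsilon)\gamma$.

### 3.3 CPDAG Recovery

Given $\widehat E$, declare a triple $i-k-j$ to be a v-structure if $|\hat\rho_{ij}|<\frac12|\hat\rho_{ik}\hat\rho_{jk}|$, and resolve conflicts arbitrarily. Then repeatedly orient undirected edges away from any node that has an incoming arrow. With the correct skeleton and v-structures, this rule produces the CPDAG of a polytree (Meek, 1995; Lou, Hu and Li, 2021).

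**Corollary 3.6.** *In addition to Assumption 1, suppose that $\Delta$ and the length of the longest directed path are bounded, and that $n=o(\log^2p)$. If all but $o(p)$ edges have capacity at least $(1+2\varepsilon)\gamma$, then w.h.p. the estimated and true CPDAGs differ on $o(p)$ pairs.*

*Proof.* Since $\widehat E$ is a forest, Theorem 3.5 gives $|\widehat E\,\triangle\,E|=o(p)$. For adjacent edges in $E(\gamma)$ we have $|\rho_{ik}\rho_{jk}|\ge2\delta\gamma$. Moreover, $\rho_{ij}$ equals $0$ for a v-structure and $\rho_{ik}\rho_{jk}$ otherwise. The sampling errors are $O_P(n^{-1/2})=o_P(\gamma)$, so only $o(p)$ true triples are misclassified.

Thus only $o(p)$ nodes are an endpoint of a wrong or missing edge, or the center of a misclassified true triple. Deleting the edges of the true v-structures leaves rooted trees of bounded size. If none of these $o(p)$ nodes lies in or next to such a tree, all edges meeting that tree receive their correct status. Each node affects a bounded number of trees. ∎

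*Remark 2.* For such polytrees, if all edge correlations have order $\rho$ and $\rho^2\log p\to\infty$, almost all of the CPDAG is learned from order $\log p/\rho^2$ samples. The worst-case order for exact recovery is $\log p/\rho^4$.

### 3.4 Information-theoretic Lower Bound

Fix any model, and let $\pi$ be a uniformly random permutation of $V$. The column of node $j$ is observed under the label $\pi(j)$. The estimator may know $T$ and all the correlations, but not $\pi$.

**Theorem 3.7.** *Fix $\varepsilon\in(0,1)$ and let $1\le L=p^{o(1)}$. Under Assumption 1, let $\widehat E$ be any estimator that outputs at most $Lp$ pairs. Then w.h.p. only $o(p)$ edges $i\to j$ with $\kappa(i\to j)<(1-\varepsilon)\gamma$ satisfy $\{\pi(i),\pi(j)\}\in\widehat E$.*

*Proof.* By conditioning on its internal randomness, we may take the estimator to be deterministic. Order the parents of each node as in Definition 1, and let $k_j=|S_j((1-\varepsilon)\gamma)|$. The edges in the statement come from the parents after the first $k_j$. We call these edges *weak*.

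A *type* is a triple $\tau=(d,k,b)$ with $0\le k\le d\le\Delta$, $b\in(M^{-6}\mathbb Z)^d$ and $\|b\|^2\le1-\delta$. Node $j$ has type $(d_j,k_j,b)$, where $b$ lists its coefficients rounded toward zero.

Let $\phi(\cdot\,;\sigma^2)$ be the density of $\mathcal N(0,\sigma^2\mathbf I_n)$, and put $\psi(\mathbf y)=\sup_{\sigma^2\ge\delta}\phi(\mathbf y;\sigma^2)$. Then
$$
|\log\psi(\mathbf y)-\log\psi(\mathbf y')|\le\big|\|\mathbf y\|^2-\|\mathbf y'\|^2\big|/(2\delta). \tag{3.5}
$$
For a type $\tau$, a label $v$, a list $u\in V^d$ of candidate parents, and $Q\subseteq[d]=\{1,\dots,d\}$, define
$$
\mathbf r_Q=\mathbf x_v-\sum_{a\in Q}b_a\mathbf x_{u_a},\qquad\sigma_Q^2=1-\sum_{a\in Q}b_a^2,\qquad h_Q=\phi(\mathbf r_Q;\sigma_Q^2).
$$
Call $(\tau,v,u)$ *typical* if all of its columns have norm at most $M$ and
$$
\psi(\mathbf r_Q)\le p^{(1-\varepsilon/2)(|Q|-k)}\,h_{[k]}\qquad\text{whenever }[k]\subsetneq Q\subseteq[d]. \tag{3.6}
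$$

**Step 1: Most nodes are typical with their true parents.** W.h.p. all columns have norm at most $M$. On this event $\|\mathbf r_Q\|\le M^2$. Rounding changes $\mathbf r_Q$ by at most $M^{-4}$ and $\sigma_Q^2$ by at most $2M^{-5}$. It therefore changes $\log h_Q$ and $\log\psi(\mathbf r_Q)$ by $O(1/M)$. In this step we may thus use the exact coefficients, provided we obtain (3.6) with some slack.

Let $a=|Q|-k$ and $I=\log(\sigma_{[k]}/\sigma_Q)$. By (2.3), $nI\le(1-\varepsilon)a\log p$. We have
$$
\log\frac{h_Q}{h_{[k]}}=nI+\frac12\sum_{i=1}^n(\xi_i^2-\zeta_i^2),
$$
where $\boldsymbol\xi=\mathbf r_{[k]}/\sigma_{[k]}$ and $\boldsymbol\zeta=\mathbf r_Q/\sigma_Q$. The pairs $(\xi_i,\zeta_i)$ are independent, with standard normal coordinates of correlation $e^{-I}$.

Each $\frac12(\xi_i^2-\zeta_i^2)$ is distributed as $\sqrt{1-e^{-2I}}$ times a product of two independent standard normals. Its moment generating function at $\lambda\in(0,\frac12]$ is therefore at most $e^{2\lambda^2I}$. Taking $\lambda=\varepsilon/32$, the random term exceeds $\frac\varepsilon8a\log p$ with probability at most $p^{-ca}$.

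Also, $\log(\psi(\mathbf r_Q)/h_Q)\le\frac n2(y-1-\log y)$ with $y=\|\boldsymbol\zeta\|^2/n$. By the chi-square Chernoff bound, this exceeds $\frac\varepsilon8a\log p$ with probability at most $2p^{-\varepsilon a/8}$.

Outside these two events, (3.6) holds with $3\varepsilon/4$ in place of $\varepsilon/2$. There are at most $\Delta^a$ sets $Q$ for each $a$. By a union bound and Markov's inequality, w.h.p. only $o(p)$ edges point into atypical nodes.

**Step 2: Unspecified parents act as noise.** Fix a type $\tau$, a set $D$ with $[k]\subsetneq D\subseteq[d]$, a label $v$, and labels $u_D$. Define
$$
Z=\sum_{u_{[d]\setminus D}}\frac{h_{[d]}}{h_{[k]}}\,\mathbf 1\{(\tau,v,u)\text{ is typical}\},
$$
where the remaining labels range freely over $V$. We claim that for every $\pi$, w.h.p., all choices of $(\tau,D,v,u_D)$ satisfy
$$
Z\le(M^5N)^d\,p^{\,d-k-\varepsilon(|D|-k)/2}. \tag{3.7}
$$
This is a soft-covering estimate in the spirit of Wyner (1975). We prove it by the moment method that Janson, Oleszkiewicz and Ruciński (2004) used for subgraph counts. Here near and far refer to the true labeled tree.

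Expand $Z^m$ for $m\le M^2$, and fix the first $m-1$ lists. Let $Y$ contain their labels together with $v$ and $u_D$. For a last list $u$, start from $Q=D$, and keep adding to $Q$ any position $a$ for which $u_a$ is near a label of $Y\cup u_Q$. At the end, $Y'=Y\cup u_Q$ has at most $M^3$ elements, and each $u_a$ with $a\notin Q$ is far from all of $Y'$.

Each addition is specified by a position and one of at most $M^3N$ labels. So at most $(M^4N)^dp^{d-|Q|}$ lists lead to a given $Q$.

Condition on the columns in $Y'$. They determine the first $m-1$ factors. The product vanishes unless they all have norm at most $M$, which we now assume.

For every node $z$ we have $(\Sigma^{-1})_{zz}\le(1+\Delta)/\delta\le M^2$, so the variance of $X_z$ given any other variables is at least $M^{-2}$. Together with (3.2), this shows that for $a\notin Q$, all coefficients in the population regression of $X_{u_a}$ on $X_{Y'}$ are at most $M^{-9}$ in absolute value. Hence $\sum_{a\notin Q}b_a\mathbf x_{u_a}$ is conditionally $\mathcal N(\mathbf m,\sigma^2\mathbf I_n)$, with $\|\mathbf m\|\le M^{-4}$ and some $\sigma^2\ge0$. By (3.5),
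$$
\mathbb E[h_{[d]}\mid\mathbf x_{Y'}]=\phi(\mathbf r_Q-\mathbf m;\sigma_{[d]}^2+\sigma^2)\le\psi(\mathbf r_Q-\mathbf m)\le2\psi(\mathbf r_Q).
$$

Condition (3.6) for this $Q$ is determined by $\mathbf x_{Y'}$. So the last factor has conditional expectation at most $2p^{(1-\varepsilon/2)(|Q|-k)}$. Summing over the last list gives $\mathbb EZ^m\le\bar Z\,\mathbb EZ^{m-1}$, where
$$
\bar Z=2^{d+1}(M^4N)^d\,p^{\,d-k-\varepsilon(|D|-k)/2}.
$$
Markov's inequality with $m=M^2$ yields $\mathbb P(Z>e\bar Z)\le e^{-M^2}$. There are $e^{O(\Delta\log p)}=e^{O(M)}$ choices of $(\tau,D,v,u_D)$, so (3.7) follows.

**Step 3: Counting relabelings.** Let $\mathcal G$ be the set of data matrices whose columns have norm at most $M$ and which satisfy all the inequalities (3.7). This set does not depend on $\pi$. Fix $\alpha>0$. Let $\mathcal A_\pi\subseteq\mathcal G$ be the event that $\widehat E$ contains at least $\alpha p$ weak edges with typical heads. By Steps 1 and 2, it suffices to prove that
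$$
\frac1{p!}\sum_\pi\mathbb P_\pi(\mathcal A_\pi)\to0. \tag{3.8}
$$

A permutation assigns a type $(d_v,k_v,b^v)$ and a parent list $u^v$ to each label $v$. These determine the labeled skeleton, so each assignment comes from at most $p\Delta^p$ permutations. By the rounding bound of Step 1, the density of $\mathbb P_\pi$ on $\mathcal G$ is at most $e^p\prod_vh^v_{[d_v]}$.

For data in $\mathcal A_\pi$, let $J$ be the set of typical labels that have an incoming weak edge in $\widehat E$. For $v\in J$, let $D_v$ consist of $[k_v]$ and the positions of these edges, and put $a_v=|D_v|-k_v$. Then $\sum_{v\in J}a_v\ge\alpha p$.

Since $\sum_vd_v=p-1$, there are $e^{O(p\ell)}$ possibilities for the types, the set $J$ and the sets $D_v$. Fix one, and put $q=\sum_{v\in J}(d_v-k_v)$. We sum over the parent labels in three groups, beginning with the innermost sum.

1. *Positions outside $D_v$, for $v\in J$.* Keep the typicality indicators and apply (3.7). This replaces $\prod_{v\in J}h^v_{[d_v]}$ by $\prod_{v\in J}h^v_{[k_v]}$, times a factor of at most $(M^5N)^pp^{\,q-\varepsilon\alpha p/2}$.

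2. *Positions in $D_v\setminus[k_v]$.* The integrand no longer depends on these labels, and each must be a neighbor of $v$ in $\widehat E$. Let $g_v$ be the degree of $v$ in $\widehat E$. Since $g^a\le a!\,L^ae^{g/L}$ and $\sum_vg_v\le2Lp$, the number of choices is at most $\prod_vg_v^{a_v}\le(e^2\Delta L)^p$, whatever the data.

3. *All other positions.* There are at most $p^{\,p-1-q}$ choices, and only those forming an acyclic graph can arise. For each, the remaining integrand $\prod_{v\notin J}h^v_{[d_v]}\prod_{v\in J}h^v_{[k_v]}$ is the density of a linear SEM, so it integrates to one.

Multiplying these bounds and using $p!\ge(p/e)^p$, the left side of (3.8) is at most
$$
\exp\Big\{O(p\ell^2)+p\log L-\tfrac12\varepsilon\alpha\,p\log p\Big\}\to0. \qquad ∎
$$

*Remark 3.* Below capacity, even a list of $p^{o(1)}$ candidates per node misses all but $o(p)$ of the edges. Some restriction on $\Delta$ is necessary for this. In an outward star with a fixed common correlation, the average of the columns reveals the hub, and hence every edge, when $n=\delta\log p$ for any $\delta>0$.

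## 4 Comparison with the Chow–Liu Algorithm

Let $\widehat E_{\rm CL}$ be the maximum spanning tree for the weights $|\hat\rho_{uv}|$.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$. Under Assumption 1, w.h.p. $\widehat E_{\rm CL}$ contains all but $o(p)$ of the edges with $\mu(e)\ge(1+\varepsilon)\gamma$, and only $o(p)$ of the edges with $\mu(e)\le(1-\varepsilon)\gamma$.*

*Proof.* Write $\hat\mu_f=-\frac12\log(1-\hat\rho_f^2)$. Let $E'$ consist of the accurate edges with $\mu(e)\ge(1+\varepsilon)\gamma$ and $\hat\mu_e\ge(1+\varepsilon/2)\gamma$. By Lemma 3.3, w.h.p. $E'$ omits only $o(p)$ of the edges in the first assertion. By the same lemma, w.h.p. at most $p^{1-c}$ far pairs have $\hat\mu_f\ge(1+\varepsilon/4)\gamma$.

For any other far pair $f$ and any $e\in E'$,
$$
\frac{\hat\rho_f^2}{\hat\rho_e^2}\le\frac{1-e^{-2(1+\varepsilon/4)\gamma}}{1-e^{-2(1+\varepsilon/2)\gamma}}\le1-c,
$$
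because $\gamma\le1/\delta$. Accurate near pairs are covered by (3.3), since $E'\subseteq E(\gamma)$. The tree $\widehat E_{\rm CL}$ also has maximum weight for $w$. So Lemma 3.4, with a constant $g$ and $b\le p^{1-c}$, proves the first assertion.

For the second, define $t>0$ by $-\frac12\log(1-t^2)=(1-\varepsilon/2)\gamma$, and let $G_t$ be the graph of pairs with $|\hat\rho_{uv}|\ge t$. For independent columns, $\hat\rho$ has density $c_n(1-y^2)^{(n-3)/2}$ with $c_n\ge\frac12$. Such a pair belongs to $G_t$ with probability
$$
p_t\ge\int_t^1y(1-y^2)^{(n-3)/2}\,dy\ge\frac{p^{-1+\varepsilon/2}}n .
$$

Fix a node $v$, and greedily choose a set $U$ of at least $p/N-1$ nodes that are far from $v$ and from each other. For any two or three nodes of $U\cup\{v\}$, the eigenvalues of the correlation matrix lie in $1\pm2M^{-10}$. The joint density of their columns is thus bounded above and below, up to factors $1+o(1)$, by densities of independent isotropic Gaussian columns.

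Sample correlations are scale invariant, and $\hat\rho_{vu}$ and $\hat\rho_{vu'}$ are independent when the three columns are. So the number $Y$ of neighbors of $v$ in $U$ satisfies
$$
\mathbb EY=(1+o(1))p_t|U|\to\infty,\qquad\mathbb E\,Y(Y-1)\le(1+o(1))(p_t|U|)^2 .
$$
By Chebyshev's inequality, the degree of $v$ in $G_t$ tends to infinity in probability, uniformly in $v$.

The number of components of $G_t$ is at most $\sum_v1/(1+\deg v)$, which is therefore $o(p)$ w.h.p. By Kruskal's algorithm, $\widehat E_{\rm CL}$ has only $o(p)$ pairs outside $G_t$. By Lemma 3.3, only $o(p)$ edges with $\mu(e)\le(1-\varepsilon)\gamma$ lie in $G_t$. ∎

We can now identify the limiting learning curves. The Jaccard index of an estimate is $|\widehat E\cap E|/|\widehat E\cup E|$, and its false discovery rate is $|\widehat E\setminus E|/|\widehat E|$.

**Corollary 4.2.** *Under Assumption 1, suppose that the fractions of edges with $\kappa(e)\ge x\gamma$ and with $\mu(e)\ge x\gamma$ converge to functions of $x$ that are continuous at $x=1$. Let $q^*$ and $q_{\rm CL}$ be their values there.*

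1. *Under random labeling, no estimator has Jaccard index above $q^*+o_P(1)$. Algorithm 1, with $\varepsilon\to0$ slowly enough, has Jaccard index $q^*+o_P(1)$ and makes $o_P(p)$ false discoveries.*
2. *The false discovery rate of Chow–Liu tends in probability to $1-q_{\rm CL}$, and its Jaccard index to $q_{\rm CL}/(2-q_{\rm CL})$.*

*Proof.* An output with more than $p\log p$ pairs has Jaccard index $o(1)$, so it may be replaced by the empty set. Now apply Theorems 3.7, 3.5 and 4.1, and let $\varepsilon\to0$. ∎

*Remark 4.* If there are no colliders, then $\kappa=\mu$, and Chow–Liu finds the edges as early as any method can. By Proposition 2.1, this fails for all but at most one of the edges into each collider. Suppose that every non-source node has two equally strong parents and noise variance $\omega$. Then $\kappa=\frac14\log(1/\omega)$, while $\mu<\frac12\log2$. So for $n=\tau\log p$ with
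$$
\frac4{\log(1/\omega)}<\tau<\frac2{\log2},
$$
Algorithm 1 with small $\varepsilon$ recovers almost the whole skeleton in polynomial time, and Chow–Liu recovers a vanishing fraction of it. The ratio of the two endpoints is unbounded as $\omega\to0$.

## 5 Discussion

We have shown that the edges of a Gaussian polytree become learnable in order of capacity, at the sample sizes $\log p/\kappa(e)$. Knowing the model up to labels does not lower these thresholds. The Chow–Liu algorithm has the optimal worst-case order, but it loses a factor $\kappa(e)/\mu(e)$ on the edge $e$.

Several questions remain. Our results are asymptotic and allow $o(p)$ errors, so they do not give the sharp constant for exact recovery, which involves the rarest sampling deviations. The growth condition in Assumption 1 is probably stronger than necessary, although hubs of polynomial degree can change the answer. Finally, when both the in-degree and $n/\log p$ are unbounded, Algorithm 1 is no longer polynomial. We do not know whether the capacities can be attained efficiently in that regime.

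## References

Bresler, G. and Karzand, M. (2020). Learning a tree-structured Ising model in order to make predictions. *Annals of Statistics*, 48(2):713–737.

Chan, C., Al-Bashabsheh, A., Zhou, Q., Kaced, T., and Liu, T. (2016). Info-clustering: A mathematical theory for data clustering. *IEEE Transactions on Molecular, Biological and Multi-Scale Communications*, 2(1).

Chow, C. and Liu, C. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3):462–467.

Gao, M., Wang, Y., and Aragam, B. (2025). Optimal structure learning and conditional independence testing. arXiv:2507.05689.

Hou, Z. and Liu, J. (2026). Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.

Janson, S., Oleszkiewicz, K., and Ruciński, A. (2004). Upper tails for subgraph counts in random graphs. *Israel Journal of Mathematics*, 142:61–92.

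Jin, Y., Kim, Y.-H., and Rao, B. D. (2011). Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Transactions on Information Theory*, 57(12). Preprint arXiv:1003.0888.

Lee, D. Z., Pernice, F., Rajaraman, A., and Zadik, I. (2025). The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.

Lou, X., Hu, Y., and Li, X. (2021). Learning linear polytree structural equation models. arXiv:2107.10955.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. In *Uncertainty in Artificial Intelligence*, pages 403–410.

Moharrami, M., Moore, C., and Xu, J. (2025). The planted spanning tree problem. arXiv:2502.08790.

Rebane, G. and Pearl, J. (1987). The recovery of causal poly-trees from statistical data. In *Uncertainty in Artificial Intelligence*, pages 222–228.

Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. In *Conference on Learning Theory*.

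Wang, R. and Hu, J. (2026). Shared information governs multi-view planted matching. arXiv:2611.32892.

Wang, Y., Gao, M., Tai, W. M., Aragam, B., and Bhattacharyya, A. (2024). Optimal estimation of Gaussian (poly)trees. arXiv:2402.06380.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179.
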